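# Sharp Approximation Thresholds for Adversarial Link Prediction in Euclidean Spatial Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a spatial network, a link is predicted when the feature vectors of its endpoints are close, and an adversary can hide it by displacing them. We ask how near to optimal an efficient adversary can get when distances and perturbations are Euclidean and the prediction threshold is 1. Suppose that $m$ target links in $\mathbb{R}^D$, $D\ge5$, can be hidden by moving $k$ nodes by at most $\epsilon$. For any $\alpha\ge2$, we hide them in randomized polynomial time by moving at most $\alpha k$ nodes by at most
$$\epsilon+\frac{1}{\alpha+\sqrt\alpha}+g(R),\qquad R=(8m)^{1/(D-4)},$$
up to arbitrarily small error. Here $g(R)=2\sqrt{1-R^{-2}}$ for $R\le\sqrt2$, and $g(R)=R$ otherwise. Each of the two added terms, taken separately, is sharp, including its constant. If the set of manipulated nodes is fixed, only $g(R)$ is needed, and reducing it by any constant factor is NP-hard whenever $\Omega(\log m)\le D\le m^{o(1)}$. Under the Unique Games Conjecture, for every integer $\alpha\ge2$ it is NP-hard to reduce both $\alpha$ and $1/(\alpha+\sqrt\alpha)$, even when $g(R)\to0$.

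**KEYWORDS:** Social network analysis; Adversarial learning; Semidefinite programming; Hardness of approximation

## 1 INTRODUCTION

Similar individuals tend to be connected, so an analyst who knows their attributes can infer relationships that were never disclosed. Godziszewski, Vorobeychik and Michalak [12] introduced the corresponding evasion problem. An Attacker selects a few nodes and perturbs their features so that none of a collection of target links is predicted. They showed that deciding whether this is possible is NP-hard.

That result leaves open how much protection the hardness offers. An Attacker may accept a slightly larger perturbation, and an Analyst who wants to certify robustness may accept a slightly weaker certificate. Both need to know how much slack makes the problem tractable.

We answer this question for Euclidean networks. The problem has two sources of difficulty, the choice of displacements and the choice of nodes, and we compute the price of each. Our contributions are as follows, with distances measured in units of the prediction threshold.

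1. For a fixed set of movable nodes and $\Omega(\log m)\le D\le m^{o(1)}$, it is NP-hard to tell whether the smallest sufficient perturbation is at most $\eta g(R)$ or more than $(1-\eta)g(R)$, for any fixed $\eta\in(0,1/2)$ (Theorem 1).
2. For all $D\ge5$, a semidefinite relaxation can be rounded with additive loss at most $g(R)$ (Theorem 3). The threshold is therefore exactly $g(R)$ in the range above. It is asymptotic to $\sqrt{8\ln m/D}$ when $D\gg\log m$.
3. When nodes must also be selected, $\alpha$ times as many nodes and a further $1/(\alpha+\sqrt\alpha)$ of perturbation suffice, for any $\alpha\ge2$ (Theorem 4).
4. Under the Unique Games Conjecture, these last two quantities cannot both be improved at any integer $\alpha\ge2$ (Theorem 2).

## 2 RELATED WORK

Most complexity results on hiding links concern edge modifications and topological similarity measures [8, 23]. We work in the feature-based model of [12]. That paper also states a convex programming solution for a fixed set of nodes and a 2-approximation for real-valued features. Corollary 1 shows that neither can hold as a general polynomial-time guarantee, under the respective hardness assumptions.

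When every pair is a target, the problem is known as spreading points, distant representatives, or movement to independence [5, 7, 9, 10]. Fomin et al. [11] study the planar version with a limit on the number of moved points. This literature mainly concerns low dimension. In high dimension, the closest results concern a single movable point. Building on Haines et al. [13], Wang and Xia [22] prove NP-hardness of maximin dispersion in a ball and approximate the squared separation within a factor $(1-O(\sqrt{\ln m/D}))/2$. Jones and McPartlon [17] give asymptotically optimal worst-case bounds and APX-hardness for spherical discrepancy. We know of no earlier matching approximation thresholds for the perturbation radius.

Several of our tools come from elsewhere. The relaxation is of the kind used in sensor localization [4]. The selection step uses threshold rounding [14], with slack variables like those for embeddings with outliers [6]. Semidefinite solutions are commonly brought into low dimension by random projection [16, 21], and the optimal distortion of dimension reduction is known up to constant factors [15, 19]. We need the exact constant, so we use correlated random walks that control the length of each displacement. Walks driven by semidefinite solutions appear in [1, 2], and growing one vector by orthogonal increments appears in [17].

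## 3 BACKGROUND

A spatial network has a set $V$ of $n$ nodes with feature vectors $x_v\in\mathbb{Q}^D$. As in [12], the likelihood of a link is a function $f$ of
$$z(x,y)=(|x_1-y_1|^2,\dots,|x_D-y_D|^2),$$
and the link is hidden if $f(z(x,y))\le\theta$.

We assume that $f$ is a continuous, strictly decreasing function of $\sum_i z_i$. An example is the convex function $\exp(-\sum_i z_i)$. After rescaling, a link is *hidden* exactly when its endpoints are at distance at least 1. All norms below are Euclidean.

## 4 ATTACK MODEL

The Attacker is given a set $H$ of $m\ge1$ target pairs and a set $S\subseteq V$ of movable nodes. An *attack* is a family of vectors $\delta_v\in\mathbb{R}^D$ with $\delta_v=0$ outside $S$. Its *radius* is $\max_v\|\delta_v\|$, and its *size* is the number of nonzero $\delta_v$. It is *successful* if
$$\|x_u+\delta_u-x_v-\delta_v\|\ge1\quad\text{for all }\{u,v\}\in H.$$

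**Problem 1 (SALPSN [12]).** *Given also $k$ and $\epsilon$, find a successful attack of size at most $k$ and radius at most $\epsilon$.*

**Problem 2 (Fixed-SALPSN [12]).** *With no limit on size, find a successful attack of the minimum radius, denoted* OPT.

A *lifted attack* is defined in the same way, except that $\delta_v=(a_v,b_v)$ may lie in $\mathbb{R}^D\times\mathbb{R}^N$ for any $N$. Squared distances are linear in the Gram matrix of the $\delta_v$ and the standard basis of $\mathbb{R}^D$. A successful lifted attack of minimum radius can thus be found by semidefinite programming.

For $D\ge5$, put $R=(8m)^{1/(D-4)}$ and $t=\sqrt{1-R^{-2}}$. Writing $d=\sqrt{1-\epsilon^2}$ when $\epsilon\le1$, define
$$g(R)=\begin{cases}2t&R\le\sqrt2,\\ R&R\ge\sqrt2,\end{cases}\qquad
\Phi(\epsilon,R)=\begin{cases}td+\sqrt{\epsilon^2+t^2d^2}&\epsilon^2<2-R^2,\\ R&\text{otherwise,}\end{cases}$$
$$\psi_\alpha(\epsilon)=\sqrt{\epsilon^2+\epsilon(2-\epsilon)/\alpha}.$$

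Note that $2t\le g(R)\le R$. The first branch of $\Phi$ equals $tR\cdot(d/R)+\sqrt{1-(d/R)^2}$. By Cauchy–Schwarz this is at most $R$, with equality at $\epsilon^2=2-R^2$. It is also at most $\epsilon+2t$. Hence
$$\Phi(\epsilon,R)\le\epsilon+g(R).\tag{1}$$
For $c=1/(\alpha+\sqrt\alpha)$ we have $(\epsilon+c)^2-\psi_\alpha(\epsilon)^2=(\epsilon/\sqrt\alpha-c)^2$. Hence
$$\psi_\alpha(\epsilon)\le\epsilon+\frac1{\alpha+\sqrt\alpha},\quad\text{with equality at }\epsilon=\frac1{1+\sqrt\alpha}.\tag{2}$$

## 5 COMPLEXITY ANALYSIS

Our first reduction surrounds each movable node with immovable ones, so that it must either move very little or move by nearly $g(R)$. Choosing the small moves will be NP-hard.

We need economical coverings of the sphere. Call a polynomial-time computable function $D=D(m)$ *admissible* if $\Omega(\log m)\le D\le m^{o(1)}$.

**Lemma 1.** *Let $D$ be admissible and fix $\eta\in(0,1/2)$. Put $R_0=m^{(1-\eta)/D}$ and $t_0=\sqrt{1-R_0^{-2}}$. For large $m$, one can compute in time $\mathrm{poly}(m)$ a set $\mathcal N$ of at most $m^{1-\eta/4}$ unit vectors such that every $z\in\mathbb{R}^D$ has $\langle\zeta,z\rangle\ge t_0\|z\|$ for some $\zeta\in\mathcal N$.*

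*Proof.* Let $b=\min\{D,\lceil(2/\eta)\ln m\rceil\}=\Theta(\log m)$ and $s=\sqrt{1-m^{-(2-\eta)/b}}$. Then $s$ is bounded away from 0 and 1. For a small constant $\xi$, normalizing the points of a grid gives a $\xi$-net $Q$ of the unit sphere of $\mathbb{R}^b$, of size $2^{O(b)}$.

For a unit vector $z$, the cap $\{\zeta:\langle\zeta,z\rangle\ge s+2\xi\}$ has normalized measure at least
$$(1-(s+2\xi)^2)^{b/2}/\mathrm{poly}(b)\ge m^{-1+\eta/3}.$$
By averaging, for any subset of $Q$, some point of $Q$ has inner product at least $s+\xi$ with this fraction of the subset. The greedy algorithm therefore covers $Q$ with $O(b)\,m^{1-\eta/3}$ points. Every unit vector has inner product at least $s\ge t_0$ with one of them. This settles the case $b=D$.

Otherwise, place a copy of these points on each of the $D$ cyclic intervals of $b$ coordinates. Some interval carries at least a $b/D$ fraction of $\|z\|^2$. With $w=(2-\eta)\ln m/b\le\eta$, we have $s^2\ge w(1-w/2)$. Thus $s^2b/D\ge2(1-\eta)\ln m/D\ge t_0^2$. □

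**Theorem 1.** *For every admissible $D$ and fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish instances of* Fixed-SALPSN *in dimension $D(m)$ with* $\mathrm{OPT}\le\eta g(R)$ *from those with* $\mathrm{OPT}>(1-\eta)g(R)$.

*Proof.* Take $\mathcal N,R_0,t_0$ from Lemma 1. The derivative of $\ln g$ with respect to $\ln\ln R$ is at most $\max\{1/2,\ln R\}=O(1)$. So $g(R_0)\ge(1-O(\eta))g(R)$ for large $m$. As $\eta$ is arbitrary, it suffices to prove the theorem with $(1-\eta)g(R_0)$ as the second bound. Put $\epsilon=\eta^2t_0^3/3600$.

We reduce from 3SAT in which the variables form three classes and each clause has one variable from each class. To obtain this form, make three copies of each variable and let the $i$th literal of a clause use the $i$th copy. Enforce equality of the copies by 2-clauses, and pad each 2-clause with both signs of a dummy variable from the missing class.

*Construction.* A variable of class $i\in\{1,2,3\}$ becomes a movable node at $e_i/2$. A clause whose literals have signs $s_1,s_2,s_3\in\{\pm1\}$ becomes a movable node at $-\frac12\sum_js_je_{3+j}$, and forms a target pair with each of its variables. The vectors from the clause to these variables are the unit vectors
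$$w_i=\tfrac12e_i+\tfrac12\textstyle\sum_js_je_{3+j}.$$
Let $w=w_1+w_2+w_3$. An *anchor* of $v$ is an immovable node that forms a target pair only with $v$. We add three kinds.

- (a) Every movable $v$ has anchors at $x_v+L\zeta$, for $\zeta\in\mathcal N$ and $L=1+2j\epsilon$ with $1\le j\le\lceil R_0/\epsilon\rceil$.
- (b) Every variable $v$ of class $i$ has anchors at $x_v+\sqrt{1-\epsilon^2}\,\zeta'$. Here $\zeta'$ ranges over the normalized nonzero projections of $\mathcal N$ onto $e_{3+i}^\perp$.
- (c) Every clause $c$ has an anchor at $x_c-(1+\epsilon/\|w\|)\,w/\|w\|$.

Since $t_0^2=\Omega(1/D)$, each movable node has $m^{1-\eta/4+o(1)}$ anchors at most. Choose $m$ to be a sufficiently large polynomial in the size of the formula, and add distant dummy pairs until $|H|=m$.

*Satisfiable formulas.* Move a variable of class $i$ by $\epsilon e_{3+i}$ if it is true, and by $-\epsilon e_{3+i}$ otherwise. Move a clause by $\epsilon\sum_i\tau_ie_i$, where $\tau_i=1$ if its $i$th literal is true and $\tau_i=-1$ otherwise.

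If $v$ is the $i$th variable of $c$, then $\langle w_i,\delta_v-\delta_c\rangle=0$, so their link is hidden. The radius is $\sqrt3\epsilon<2\epsilon$, which handles (a). The distances in (b) equal 1. Finally, $\langle w,\delta_c\rangle\ge-\epsilon/2$ handles (c).

*The converse.* Suppose an attack of radius at most $(1-\eta)g(R_0)$ makes all squared target distances at least $1-\epsilon^3$. We show that the formula is satisfiable.

Fix a movable $v$. Let $\rho=\|\delta_v\|$, $F(L)=\rho^2-2t_0\rho L+L^2$, and $L^*=\max\{1,t_0\rho\}$. Some length $L$ in (a) lies in $[L^*,L^*+2\epsilon]$. By Lemma 1,
$$1-\epsilon^3\le F(L)\le F(L^*)+5\epsilon.$$
If $t_0\rho>1$, then $F(L^*)=\rho^2/R_0^2\le1-\eta$, a contradiction. So $t_0\rho\le1$ and $\rho(2t_0-\rho)\le6\epsilon$.

We also have $\rho\le(2-\eta)t_0$. For $R_0\le\sqrt2$ this follows from the bound on the radius. For $R_0>\sqrt2$ we have $1/R_0<t_0$, so $\rho=\rho t_0^2+\rho/R_0^2\le t_0+(1-\eta)t_0$. Therefore $\rho\le6\epsilon/(\eta t_0)$, that is,
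$$\|\delta_v\|^2\le t_0\epsilon/100.$$

For a variable of class $i$, write $\delta_v=\xi e_{3+i}+\delta^\perp$ with $\delta^\perp\perp e_{3+i}$. The anchors (b) give $\|\delta_v\|^2\ge\epsilon^2-\epsilon^3+t_0\|\delta^\perp\|$. Hence $\|\delta^\perp\|\le\epsilon/100$ and $|\xi|\ge0.98\epsilon$. Declare the variable true if $\xi>0$.

If the $i$th literal of a clause $c$ is false, its variable $v$ has $\langle w_i,\delta_v\rangle\le-0.48\epsilon$. The pair $\{v,c\}$ then forces $\langle w_i,\delta_c\rangle\le-0.45\epsilon$. Three false literals would give $\langle w,\delta_c\rangle\le-1.35\epsilon$. The squared distance to anchor (c) would then be at most $1-0.7\epsilon/\|w\|+\epsilon/100<1-\epsilon^3$. So every clause is satisfied.

To obtain distinct rational points, scale the construction by $1+\epsilon^3/10$ and perturb each point by at most $\epsilon^3/20$. Satisfiable formulas still give $\mathrm{OPT}\le2\epsilon\le\eta g(R)$. A successful attack on the new instance scales back to one with squared distances at least $1-\epsilon^3$, so the converse also holds. □

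We turn to the choice of nodes, using a theorem of Bansal and Khot. It assumes the Unique Games Conjecture (UGC) [18]. A proof of the conjecture has been announced [20], but we keep it as an explicit hypothesis.

**Lemma 2 [3].** *Assume the UGC, and fix an integer $\alpha\ge2$ and $\gamma>0$. For an $\alpha$-uniform hypergraph on $N$ vertices, it is NP-hard to distinguish the following cases.*

- *Yes: there are $\alpha$ disjoint vertex sets, each of size at least $(1-\gamma)N/\alpha$, and each meeting every hyperedge at most once.*
- *No: every vertex cover has size at least $(1-\gamma)N$.*

**Theorem 2.** *Assume the UGC, and fix an integer $\alpha\ge2$, $\epsilon\in(0,1/2]$ and $\eta>0$. It is NP-hard to distinguish instances of* SALPSN *that have a successful attack of size at most $k$ and radius at most $\epsilon$ from those that have none of size at most $(\alpha-\eta)k$ and radius at most $\psi_\alpha(\epsilon)-\eta$. This holds even if $S=V$ and $D\ge m$.*

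*Proof.* Start from Lemma 2 with small $\gamma$. By semidefinite programming, look for unit vectors $z_i$ and numbers $s_i\ge0$ with $\sum_is_i\le\gamma N$ and
$$\langle z_i,z_j\rangle\le-\tfrac1{\alpha-1}+2(s_i+s_j)$$
whenever $i\ne j$ share a hyperedge. In the Yes case a solution exists: map the $\alpha$ sets to the vertices of a regular simplex, and give $s_i=1$ to the leftover vertices. We may therefore reject if no solution is found.

Delete the vertices with $s_i>\sqrt\gamma$, together with their hyperedges. Allowing for numerical error, at most $2\sqrt\gamma N$ vertices are deleted, and each remaining hyperedge $e$ satisfies
$$\langle z_i,z_j\rangle\le-\tfrac1{\alpha-1}+5\sqrt\gamma\ \ (i\ne j\in e),\qquad\Big\|\tfrac1\alpha\sum_{i\in e}z_i\Big\|^2\le5\sqrt\gamma.\tag{3}$$
In the Yes case, one of the sets together with the leftover vertices gives a cover $C$ of size at most $(1/\alpha+\gamma)N$. In the No case, every cover has size at least $(1-3\sqrt\gamma)N$.

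*Construction.* Let $E$ be the set of remaining hyperedges, which we may assume is nonempty. Put
$$y=1/\alpha,\qquad\chi=\epsilon(2-\epsilon),\qquad P=\sqrt{1-\epsilon^2-y\chi},\qquad B=\lceil|E|/\gamma\rceil.$$
Create $B$ copies of each remaining vertex $i$ at $Pz_i$, and one node for each hyperedge at the origin. A hyperedge forms a target pair with every copy of each of its vertices. Set $k=\lceil(y+2\gamma)BN\rceil$. Add zero coordinates so that $D\ge m$ and some unit vector $e_0$ is orthogonal to all $z_i$.

*Yes case.* Let $a=(1-y)\chi/(2P)$. Since $\epsilon\le1/2$,
$$P^2\ge(1-y)(1-\epsilon^2)\ge(1-y)^2(1-\epsilon/2)^2.$$
Thus $a\le\epsilon$ and $P>\epsilon a$. The vectors $u_i=az_i+\sqrt{\epsilon^2-a^2}\,e_0$ have length $\epsilon$ and satisfy $\|Pz_i-u_i\|=1-\epsilon$.

Move each hyperedge $e$ to $u_i$ for some $i\in C\cap e$. Move all copies of each $j\in C$ to $p_j=(Pz_j-\epsilon u_j)/(1-\epsilon)$. These moves have length $\epsilon$, there are at most $k$ of them, and $\|p_j-u_j\|=1$. For $j\in e\cap C$,
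$$\|p_j-u_i\|^2=1+\frac{2a(P-\epsilon a)}{1-\epsilon}\,(1-\langle z_i,z_j\rangle)\ge1.$$
For $j\in e\setminus C$, (3) gives
$$\|Pz_j-u_i\|^2=1-y\chi-(1-y)\chi\langle z_i,z_j\rangle\ge1-5\sqrt\gamma.$$
Scale the instance and the attack by $1+O(\sqrt\gamma)$. This makes the attack successful, with room to perturb the points to distinct rational positions.

*No case.* Consider a successful attack of size at most $(\alpha-\eta)k$ and radius at most 1. For small $\gamma$, fewer than $(1-3\sqrt\gamma)N$ vertices have all their copies moved. So some hyperedge $e$ has an unmoved copy of each of its vertices. Averaging these $\alpha$ squared distances and using (3) gives
$$1\le\|\delta_e\|^2+P^2+O(\gamma^{1/4}).$$
Hence $\|\delta_e\|^2\ge\psi_\alpha(\epsilon)^2-O(\gamma^{1/4})$.

To absorb the scaling, run the reduction with a slightly smaller $\epsilon$ and then choose $\gamma$ sufficiently small. □

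By (2), the choice $\epsilon=1/(1+\sqrt\alpha)$ shows that the factor $\alpha$ and the additive term $1/(\alpha+\sqrt\alpha)$ cannot both be reduced. Taking $\eta$ small in Theorem 1 and $\alpha$ large in Theorem 2 also gives the following.

**Corollary 1.** *Even for the convex likelihood $\exp(-\sum_iz_i)$ and a fixed set of movable nodes, approximating the minimum radius within any constant factor is NP-hard. Under the UGC, so is approximating the minimum size at a given radius.*

Thus Theorems 4 and 6 of [12] cannot be read as general polynomial-time guarantees. Convexity of $f$ in $z$ does not make the feasible displacements a convex set, since each target pair excludes a ball.

## 6 ALGORITHMIC RESULTS

We now match both lower bounds. Our algorithms use real arithmetic and Gaussian samples. The main step brings a lifted attack back into $\mathbb{R}^D$.

**Theorem 3.** *Let $D\ge5$. Given a successful lifted attack of radius at most $\epsilon$, Algorithm 1 runs in polynomial time. With probability at least $1/2$, it returns a successful attack in $\mathbb{R}^D$ of radius at most $\Phi(\epsilon,R)$.*

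Write the lifted attack as $(a_v,b_v)_{v\in S}$. Giving each $v\in S$ a private extra coordinate decreases no distance, so we may assume $\|a_v\|^2+\|b_v\|^2=\epsilon^2$.

Let $r=\Phi(\epsilon,R)$. If $\epsilon^2\ge2-R^2$, put $q=1$. Otherwise $d>tR\ge tr$, and we put $q=rt/d\in(0,1)$. In this second case the definition of $\Phi$ gives
$$r^2=\epsilon^2+2qd^2.\tag{4}$$
In both cases, set
$$\kappa=1-q,\qquad\mu=qR^2/r^2,\qquad D'=D-4,\qquad\beta_v^2=r^2-\kappa^2\|a_v\|^2.$$
Note that $R^{-D'}=1/(8m)$. Let $\Pi_v$ be a hyperplane through the origin orthogonal to $a_v$.

When $q<2\kappa\epsilon^2$, which happens only in the second case, we also put
$$h=qd=rt,\qquad p=0.53\,h/r^2,\qquad\lambda^2=\kappa/(1-p),\qquad\sigma^2=r^2-\lambda^2\epsilon^2.$$
By (4), $(1-p)r^2=\kappa\epsilon^2+q(1+d^2)-0.53h$. So $p<1$, and
$$(1-p)\sigma^2=q(1+d^2)-0.53h>0.\tag{5}$$
With orthonormal vectors $e_v$, define $c_v=(\sqrt{\lambda^2-\kappa^2}\,a_v,\ \lambda b_v,\ \sigma e_v)$. Then $\|c_v\|=\beta_v$.

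---

**Algorithm 1** Rounding a lifted attack

1. If $q\ge2\kappa\epsilon^2$, draw the vectors $Z_v$, $v\in S$, independently and uniformly from the spheres of radius $\beta_v$ in $\Pi_v$.
2. Otherwise, start from $Z_v=0$ and repeat the following $T=20000\,nD^2$ times.
   - Draw one matrix $G$ with $D$ rows and independent $N(0,\frac1{T(D-2)})$ entries.
   - For each $v\in S$, add $P_vGc_v$ to $Z_v$, where $P_v$ is the orthogonal projection onto $\Pi_v\cap Z_v^\perp$. In the first round, use a uniformly random direction of $\Pi_v$ in place of $Z_v$ to define $P_v$.

   After the last round, rescale each $Z_v$ to length $\beta_v$.
3. Return $\delta_v=\kappa a_v+Z_v$ for $v\in S$.

---

The law of each walk is invariant under rotations of $\Pi_v$. So in both branches $Z_v$ is uniform on its sphere, and $\|\delta_v\|=r$. This marginal law will handle pairs with one movable endpoint. The correlations are needed only for pairs with two.

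**Lemma 3.** *For $v\in S$, $z\in\mathbb{R}^D$ and $\omega\in(0,1]$,*
$$\mathbb E\,e^{D'\langle Z_v,z\rangle}\le\exp\Big(\tfrac{D'}2\big(\omega r^2\|z\|^2+\tfrac1\omega-1+\ln\omega\big)\Big).$$

*Proof.* A coordinate $X$ of a uniform unit vector in $\Pi_v$ has density proportional to $(1-X^2)^{(D-4)/2}$. For $s\ge0$, let $F(s)=\frac1{D'}\ln\mathbb E e^{D'sX}$, and let $\mathbb E_s$ denote expectation under the law tilted by $e^{D'sX}$. Integration by parts gives
$$(D-2)\,\mathbb E_sX=D's\,\mathbb E_s(1-X^2).$$
Since $F'=\mathbb E_sX$, we get $F'\le s(1-F'^2)$.

The function $\Lambda(s)=\max_{0\le\tau<1}\big(s\tau+\frac12\ln(1-\tau^2)\big)$ satisfies $\Lambda'=s(1-\Lambda'^2)$ and $\Lambda(0)=0$. Hence $F'\le\Lambda'$ and $F\le\Lambda$. Now use
$$2s\tau\le\omega s^2+\tau^2/\omega,\qquad\ln(1-\tau^2)\le\ln\omega+(1-\tau^2)/\omega-1.$$
Take $s$ to be $\beta_v$ times the length of the projection of $z$ onto $\Pi_v$, so that $s\le r\|z\|$. □

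**Lemma 4.** *For $v\in S$ and $z\in\mathbb{R}^D$,*
$$\Pr(\|z-\delta_v\|<1)\le\frac1{8m}\exp\Big(-\tfrac{\mu\kappa D'}2\big(\|z-a_v\|^2+\|b_v\|^2-1\big)\Big).$$

*Proof.* We have $\|z-\delta_v\|^2=\|z\|^2+r^2-2\kappa\langle a_v,z\rangle-2\langle Z_v,z\rangle$. Apply Markov's inequality to $\exp(-\frac{\mu D'}2(\|z-\delta_v\|^2-1))$, and Lemma 3 to $\mu z$ with $\omega=R^{-2}$. Since $\omega\mu r^2=q$, the probability is at most
$$R^{-D'}\exp\Big(-\tfrac{D'}2\big[\mu\kappa(\|z\|^2-2\langle a_v,z\rangle)+\mu(r^2-1)-(R^2-1)\big]\Big).$$
It remains to check that $\mu(r^2-1)-(R^2-1)=\mu\kappa(\epsilon^2-1)$. If $q=1$, both sides vanish. Otherwise $R^2-1=\mu qd^2$, and the identity follows from (4). □

**Lemma 5.** *If $q\ge2\kappa\epsilon^2$, a target pair $\{u,v\}\subseteq S$ fails to be hidden with probability at most $1/(8m)$.*

*Proof.* Name the nodes so that $b:=\|b_u\|\ge\|b_v\|$, and put $z=x_u+a_u-x_v$. Condition on $\delta_v$ and apply Lemma 4 to $u$. It then suffices to show
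$$\mathbb E\exp\Big(-\tfrac{\mu\kappa D'}2\big(\|z-\delta_v\|^2+b^2-1\big)\Big)\le1.$$
This is trivial if $\kappa=0$. Otherwise, Lemma 3 with $\omega=1$ bounds the left side by $e^{-\mu\kappa D'J/2}$, where
$$J=(1-q\kappa R^2)\|z\|^2-2\kappa\langle a_v,z\rangle+r^2+b^2-1.$$
By (4), $t^2=q^2d^2/r^2\le q$. Thus $\kappa R^2\le1$, and the coefficient of $\|z\|^2$ is at least $\kappa$. The lifted attack is successful, so
$$\|z\|^2-2\langle a_v,z\rangle\ge d^2-b^2+2\langle b_u,b_v\rangle\ge d^2-3b^2.$$
Using $r^2-1=(2q-1)d^2$ and then $q\ge2\kappa\epsilon^2$, we obtain
$$J\ge q(d^2+b^2)-2\kappa b^2\ge2\kappa d^2(\epsilon^2-b^2)\ge0.\qquad\square$$

**Lemma 6.** *Let $q<2\kappa\epsilon^2$ and $\xi=r^2/(4D)$. For a target pair $\{u,v\}\subseteq S$, let*
$$Y=x_u-x_v+\kappa(a_u-a_v)+Z_u-Z_v,$$
*evaluated just before the final rescaling. Then $\Pr(\|Y\|^2<1+\xi)\le3/(8m)$.*

*Proof.* We proceed in four steps.

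*Step 1: the parameters.* Put $j=\epsilon^2$, so that $q<2j/(1+2j)$. The quantity $t^2=q^2d^2/(j+2qd^2)$ increases with $q$. Therefore
$$h^2\le\frac{4j^2(1-j)}{(1+2j)^2}\le\frac{j(1-j)}2\le\frac18,\qquad t^2\le\frac{4j(1-j)}{(1+2j)(5-2j)}\le\frac2{15}.$$
The last inequality is $52j^2-44j+10\ge0$, which holds because the discriminant is negative. By convexity,
$$\ln R^2=-\ln(1-t^2)\le\tfrac{15}2\ln\tfrac{15}{13}\cdot t^2\le1.074\,t^2.\tag{6}$$
Also $r^2=1-d^2+2hd$, so $0.53d+r^2\le1+(0.53+2h)^2/4\le1.383$. This gives
$$\frac{pq}{p+q}=\frac{0.53h}{0.53d+r^2}\ge0.38h.\tag{7}$$

*Step 2: the slack of the pair.* Write $x=x_u-x_v$, $a=a_u-a_v$ and $b=b_u-b_v$. Put
$$w=x+\kappa a,\qquad s=\|c_u-c_v\|,\qquad\nu=s^2/r^2\le4,\qquad W=\min\{1,\|w\|^2\}.$$
Expanding the definitions gives
$$\|w\|^2+(1-p)s^2=\kappa(\|x+a\|^2+\|b\|^2)+q\|x\|^2+p\|w-x\|^2+2(1-p)\sigma^2.$$
The first term on the right is at least $\kappa$, because the lifted attack is successful. The next two sum to at least $\frac{pq}{p+q}\|w\|^2$. If $\|w\|\le1$, we conclude that
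$$W+(1-p)s^2\ge\kappa+\tfrac{pq}{p+q}W+2(1-p)\sigma^2.$$
This also holds if $\|w\|>1$, since $s^2\ge2\sigma^2$ and $\frac{pq}{p+q}\le q$. Substitute (5), (7) and $ps^2=0.53h\nu$, and use $q(1+2d^2)\ge2\sqrt2\,h$. The result is
$$W+s^2-1\ge h\,(1.768+0.53\nu+0.38W).$$
Let $\ell=h(1+\nu/4)$, so that $h\le\ell\le1/\sqrt2$. Then
$$W+s^2-1\ge\ell\,\big(2.12-0.38(1-W)\big).\tag{8}$$

*Step 3: the fluctuations.* The vector $Y$ is the endpoint of a walk started at $w$. Given the past, its next increment $\Delta$ is a centered Gaussian with covariance $\Sigma/(T(D-2))$, where $\gamma=\langle c_u,c_v\rangle$ and
$$\Sigma=\beta_u^2P_u+\beta_v^2P_v-\gamma(P_uP_v+P_vP_u).$$
The ranges of $P_u$ and $P_v$ intersect in dimension at least $D-4$. On that intersection, $\Sigma$ is multiplication by $s^2=\beta_u^2+\beta_v^2-2\gamma$.

If $\gamma\le0$, then $\|\Sigma\|\le s^2$. If $\gamma>0$, write
$$\Sigma=(\beta_u^2-\gamma)P_u+(\beta_v^2-\gamma)P_v+\gamma(P_u-P_v)^2.$$
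As $\|P_u-P_v\|\le1$, the largest eigenvalue is at most
$$(\beta_u^2-\gamma)_++(\beta_v^2-\gamma)_++\gamma\le\max\{s^2+\gamma,\,r^2\}\le r^2+s^2/2.$$
In either case, both $\|\Sigma\|$ and $s^2$ are at most $U:=r^2(1+\nu/4)^2$.

For $A>0$, let $M=I+\Sigma/(TA)$. The Gaussian integral gives, for any $y\in\mathbb{R}^D$,
$$\begin{aligned}\mathbb E\exp\Big(-\tfrac{(D-2)\|y+\Delta\|^2}{2A}\Big)&=(\det M)^{-1/2}\exp\Big(-\tfrac{(D-2)\,y^\top M^{-1}y}{2A}\Big)\\&\le\Big(1+\tfrac U{TA}\Big)^{-\frac{(D-4)s^2}{2U}}\exp\Big(-\tfrac{(D-2)\|y\|^2}{2(A+U/T)}\Big).\end{aligned}$$
Here we used $1+s^2/(TA)\ge(1+U/(TA))^{s^2/U}$. Apply this backwards through the $T$ rounds, increasing $A$ by $U/T$ each time. The prefactors telescope, and
$$\mathbb E\exp\Big(-\tfrac{(D-2)\|Y\|^2}{2A}\Big)\le\Big(1+\tfrac UA\Big)^{-\frac{(D-4)s^2}{2U}}\exp\Big(-\tfrac{(D-2)W}{2(A+U)}\Big).$$

*Step 4: the tail bound.* Choose $A$ so that $1+U/A=e^\ell$. Then $1/A\le1.03/r^2$. Markov's inequality gives
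$$\Pr(\|Y\|^2<1+\xi)\le e^{\ell+D\xi/(2A)}\,e^{-(D-2)K/(2U)}\le3e^{-(D-2)K/(2U)},$$
where
$$\begin{aligned}K&=W(1-e^{-\ell})+s^2\ell-(e^\ell-1)\\&=(W+s^2-1)\ell-(e^\ell+e^{-\ell}-2)+(1-W)(e^{-\ell}-1+\ell).\end{aligned}$$
For $0\le\ell\le1/\sqrt2$, Taylor expansion gives
$$e^\ell+e^{-\ell}-2\le1.043\,\ell^2,\qquad e^{-\ell}-1+\ell\ge\ell^2/2-\ell^3/6\ge0.38\,\ell^2.$$
By (8) and (6), $K\ge1.077\ell^2=1.077\,t^2U\ge U\ln R^2$. The probability is therefore at most $3R^{-(D-2)}\le3/(8m)$. □

*Proof of Theorem 3.* A pair with no movable endpoint is already hidden, since the lifted attack is successful. If only $v$ is movable, apply Lemma 4 with $z=x_u-x_v$. The exponent is nonpositive, so the pair fails with probability at most $1/(8m)$. In the independent branch, Lemma 5 and a union bound finish the proof.

In the other branch, it remains to control the rescaling. Each increment is orthogonal to the current $Z_v$. So before rescaling, $\|Z_v\|^2/\beta_v^2$ is a chi-squared variable with $T(D-2)$ degrees of freedom, divided by $T(D-2)$. We have $r^2\ge t^2\ge1/D$. By Chebyshev's inequality, all these ratios are within $r/(24D)$ of 1, except with probability at most $1/10$.

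When this holds, the rescaling moves each node by at most $\xi/6$. Since $\sqrt{1+\xi}\ge1+\xi/3$, every pair with $\|Y\|^2\ge1+\xi$ ends up hidden. By Lemma 6, the total failure probability is at most $3/8+1/10<1/2$. □

Let $\epsilon^*$ be the minimum radius of a successful lifted attack. By Theorem 3 and (1),
$$\epsilon^*\le\mathrm{OPT}\le\Phi(\epsilon^*,R)\le\epsilon^*+g(R).$$
The Analyst thus obtains a deterministic robustness certificate with additive error $g(R)$. By Theorem 1, no polynomial-time certificate improves this by a constant factor in any admissible dimension, unless P = NP.

The finer bound $\Phi$ is also asymptotically exact for the relaxation, when $R>1$ and $0<\epsilon^2<2-R^2$ are fixed. To see this, take one movable node at the origin, with anchors at $d\zeta$ for $\zeta\in\mathcal N$. Moving by $\epsilon$ in a new dimension succeeds. A successful move of length $\rho$ within $\mathbb{R}^D$ requires $\rho^2-2\rho dt_0+d^2\ge1$, that is, $\rho\ge t_0d+\sqrt{\epsilon^2+t_0^2d^2}$. This tends to $\Phi(\epsilon,R)$ as $m\to\infty$ and $\eta\to0$ in Lemma 1.

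Finally, we let the Attacker select the nodes.

**Theorem 4.** *Let $D\ge5$, let $\alpha\ge2$ be rational, and let $\epsilon\in(0,1]$ and $\eta>0$. Suppose an instance of* SALPSN *has a successful attack of size at most $k$ and radius at most $\epsilon$. In time polynomial in the input size and $\log(1/\eta)$, one can find with probability at least $1/2$ a successful attack of size at most $\alpha k$ and radius at most*
$$\Phi(\psi_\alpha(\epsilon),R)+\eta\ \le\ \epsilon+\frac1{\alpha+\sqrt\alpha}+g(R)+\eta.$$

*Proof.* Let $\chi=\epsilon(2-\epsilon)$. By semidefinite programming, find a successful lifted attack $(\delta_v)$ of radius at most $\epsilon$ and numbers $y_v\in[0,1]$, zero outside $S$, such that:

1. $\sum_vy_v\le k$;
2. $y_u+y_v\ge1$ for each target pair with $\|x_u-x_v\|<1$;
3. $\|x_u+\delta_u-x_v\|^2\ge1-\chi y_v$ for both orientations of each target pair.

The assumed attack is feasible, with $y$ the indicator of its moved nodes. Indeed, undoing the move of $v$ leaves a distance of at least $1-\epsilon$, and $(1-\epsilon)^2=1-\chi$.

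Let $A=\{v:y_v\ge1/\alpha\}$, so that $|A|\le\alpha k$. Set $\delta_v=0$ outside $A$, and give each node of $A$ a private extra coordinate equal to $\sqrt{\chi/\alpha}$. The new lifted attack has radius at most $\psi_\alpha(\epsilon)$, and it is successful:

- Pairs inside $A$ remain hidden.
- If $u\in A$ and $v\notin A$, constraint 3 gives squared distance at least $1-\chi y_v+\chi/\alpha\ge1$.
- If $u,v\notin A$, then $y_u+y_v<1$, so the pair is hidden from the start by constraint 2.

Apply Theorem 3 with $A$ as the movable set, and then (1) and (2).

In polynomial time the program is solved only up to an error $\eta'$, which can be made exponentially small. To allow for this, use the threshold $1/\alpha-\eta'$ and add $O(\eta')$ to the squared private coordinates. For small enough $\eta'$, integrality still gives $|A|\le\alpha k$. The radius increases by at most $\eta$, since $\partial\Phi/\partial\epsilon\le1$. □

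The additive bound also holds for $\epsilon>1$. Displacing the same $k$ nodes along new orthonormal directions makes the program feasible with $\epsilon=1$.

## 7 CONCLUSION

We determined how much extra perturbation an efficient Attacker needs against Euclidean link prediction. Choosing the displacements costs exactly $g(R)$ in the worst case, for $\Omega(\log m)\le D\le m^{o(1)}$. Choosing the nodes within a factor $\alpha$ costs $1/(\alpha+\sqrt\alpha)$, and this trade-off is sharp at every integer $\alpha\ge2$ under the UGC. For a fixed set of movable nodes, the protection offered by computational hardness therefore vanishes once the number of features is much larger than $\log m$.

The two lower bounds use different instances, and we do not claim that the sum of the two terms is optimal. The exact trade-off for non-integer $\alpha$ remains open. So do the best polynomial-time guarantee at each fixed positive value of OPT, and the thresholds for other norms.
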